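# Timing the Cure in Undirected Networks: Sharp Bounds on Mean-Field Endemic Infection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-field Susceptible-Infectious-Susceptible (SIS) model on a fixed graph whose nodes share one time-varying cure rate, the epidemic threshold depends only on the time averages of the parameters. Xu, Lu, Xu and Zhan proved this, and their simulations suggested that the long-run degree of infection also depends only on the averages. We show that it does not, and we determine how far timing can lower it. Let the graph be fixed, connected and undirected, let all nodes have the same mean cure rate, and let the infection rate be at most a constant multiple of its mean. Let $y$ be the equilibrium infected fraction under the averaged parameters. If all nodes follow the same cure schedule, the time-averaged infected fraction is $\Omega(y^{4/3})$. If each node follows its own schedule, it is $\Omega(y^3\ln^4(1/y))$. As $y\to0$, both bounds are attained up to constant factors on suitable graphs, with a constant infection rate and periodic cure rates that stay within a factor of two of their mean. On directed graphs there is no such bound.

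**Keywords:** virus epidemics, semi-adaptive defense, endemic level, time-varying parameters, lower bound

## 1. Introduction

A defender whose average cure capability is fixed can still decide when to use it. Xu et al. [2014] studied such time-varying defenses under the name *semi-adaptive*. Their Theorem 2 shows that timing cannot move the epidemic threshold. On a fixed graph with a common cure rate, the threshold is $\lambda_1=\bar\beta/\bar\gamma$, where $\lambda_1$ is the largest adjacency eigenvalue and $\bar\beta,\bar\gamma$ are the mean cure and infection rates.

Above the threshold, what matters is how much of the network stays infected. In Section 3.2.2 of their paper, Xu et al. observed in simulations that this quantity also appeared to be determined by $\bar\beta/\bar\gamma$, and they asked for a rigorous characterization. Were the observation true in general, semi-adaptive defense would have no long-run advantage over constant defense. We show that the advantage can be an unbounded factor, and we find its exact extremal order.

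### 1.1 Our Contributions

Let $Y$ be the long-run average infected fraction under the actual parameters, and let $y$ be the equilibrium infected fraction under their averages. We consider fixed connected undirected graphs, with the same mean cure rate $\bar\beta$ at every node and with $\gamma(t)\le\Lambda\bar\gamma$. For fixed $\Lambda\ge1$ and $\bar\beta\le1/2$, the smallest possible $Y$ has the following order as $y\to0$.

| Cure schedule | Smallest possible $Y$ | Lower bound | Construction |
|---|---|---|---|
| the same at all nodes | $\Theta(y^{4/3})$ | Theorem 1 | Theorem 3 |
| node-dependent | $\Theta(y^3\ln^4(1/y))$ | Theorem 2 | Theorem 4 |

The constants do not depend on the size, degrees or spectrum of the graph. The lower bounds require neither periodicity nor ergodicity. They therefore also cover cure rates produced by feedback, provided these have mean $\bar\beta$.

Two further examples complete the picture. On strongly connected directed graphs, $Y$ can tend to zero while $y\ge1/8$ (Proposition 1). On undirected graphs, $y$ can tend to zero while $Y\ge1/3$ (Proposition 2).

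All results concern the mean-field equations, not the underlying Markov process. The constructions use specially designed graphs and long periods, so they do not conflict with the simulations of Xu et al.

### 1.2 Related Work

For constant parameters, the spectral threshold appears in [Lajmanovich and Yorke 1976; Chakrabarti et al. 2008; Van Mieghem et al. 2009]. Convergence to an equilibrium was proved by Lajmanovich and Yorke for additive infection terms, and by Zheng et al. [2018] for the product form used here. Persoons and Van Mieghem [2026] present graph-independent upper bounds on the infected fraction in undirected networks, again for constant parameters.

The closest work on time-varying parameters is by Han et al. [2020]. They prove that ergodic parameters lead to a globally attractive trajectory, and they bound that trajectory when the parameters are only partly known. Our question is how its time average compares with the equilibrium of the averaged system. We know of no earlier graph-independent lower bound on $Y$ in terms of $y$.

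Time variation is known to favor persistence in several models [Hutson et al. 2001; Speidel et al. 2016; Benaïm et al. 2024], and Proposition 2 is a simple example in the spirit of the ecological "inflationary effect" [Kortessis et al. 2025]. Our main results measure the opposite effect. In control theory, the difference in mean output between a periodic input and its average is called the gain of entrainment [Katz et al. 2024].

We borrow four standard ideas:

- averaging logarithmic derivatives over time, as in [Hutson et al. 2001];
- the ground-state representation of a quadratic form;
- the Stroock–Varopoulos inequality [Varopoulos 1985];
- exponential weights in the style of Agmon [1982].

The forms we need are derived below.

**Outline:** Section 2 defines the model and proves the lower bounds. Section 3 gives the matching constructions. Section 4 lists open problems.

## 2. Endemic Infection under Time-Varying Cure: Model and Analysis

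### 2.1 The model

**Primary parameters.** Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and adjacency matrix $A=[a_{vu}]$. Except in Proposition 1, $G$ is connected and undirected. The cure rates $\beta_v(t)$ and the infection rate $\gamma(t)$ are measurable and take values in $[0,1]$. Throughout we assume that

$$
\lim_{T\to\infty}\frac1T\int_0^T\beta_v\,dt=\bar\beta>0\quad(v\in V),\qquad
\lim_{T\to\infty}\frac1T\int_0^T\gamma\,dt=\bar\gamma>0,\qquad
\gamma(t)\le\Lambda\bar\gamma. \tag{2.1}
$$

Necessarily $\Lambda\ge1$. We call the schedule *uniform* if $\beta_v(t)$ does not depend on $v$.

**The master equation.** As in [Xu et al. 2014], the infection probabilities satisfy

$$
\frac{di_v}{dt}=(1-i_v)\delta_v-\beta_v(t)i_v,\qquad
\delta_v=1-\prod_{u\in V}\bigl(1-\gamma(t)a_{vu}i_u\bigr),
$$

with $i(0)\in[0,1]^n\setminus\{0\}$. We use only that $\delta_v$ is nondecreasing in $i$ and that

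$$
\frac{F_v}{1+F_v}\le\delta_v\le F_v,\qquad F_v=\gamma(t)(Ai)_v. \tag{2.2}
$$

The left inequality holds because the product is at most $e^{-F_v}\le1/(1+F_v)$. All our results therefore hold for the additive model $\delta_v=F_v$ as well.

The long-run degree of infection is

$$
Y=\liminf_{T\to\infty}\frac1T\int_0^T\frac1n\sum_v i_v(t)\,dt .
$$

The *averaged system* has the constant parameters $\bar\beta$ and $\bar\gamma$. Its equilibria are the fixed points of the monotone map $i\mapsto\delta(i)/(\bar\beta+\delta(i))$ on $[0,1]^n$. By Tarski's theorem this map has a largest fixed point $i^*$, which dominates every vector lying below its own image. We put $y=\frac1n\sum_v i^*_v$.

**Other parameters and notations.** Products, quotients, powers and inequalities of vectors are taken componentwise.

| Symbol | Meaning |
|---|---|
| $K=(\bar\gamma/\bar\beta)A$ | normalized adjacency matrix, with largest eigenvalue $\lambda_1(K)$ |
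| $b_v=\beta_v/\bar\beta$ | normalized cure rate, with mean $1$ |
| $g=\gamma/\bar\gamma$ | normalized infection rate, with mean $1$ and $g\le\Lambda$ |
| $x$ | the vector $i$, with time measured in units of $1/\bar\beta$ |
| $f=Kx$ | normalized infection pressure |

Since $F_v=\bar\beta gf_v\le\Lambda f_v$, inequality (2.2) gives, almost everywhere,

$$
\frac{g(1-x_v)f_v}{1+\Lambda f_v}-b_vx_v\ \le\ \dot x_v\ \le\ gf_v-b_vx_v . \tag{2.3}
$$

Because $G$ is connected and $\bar\gamma>0$, every $x_v$ becomes positive and stays so. After shifting time we may assume that all $x_v(0)>0$.

**The static comparison family.** For $s>0$, consider the equation

$$
Kw=\frac{s\,w}{1-w},\qquad w\in[0,1)^n. \tag{2.4}
$$

We use the following theorem of Lajmanovich and Yorke [1976]. If $s\ge\lambda_1(K)$, the only solution is $0$. If $s<\lambda_1(K)$, there is exactly one nonzero solution, and all its entries are positive.

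Let $w(s)$ be the largest solution. It is the largest fixed point of $w\mapsto Kw/(s+Kw)$, so it is nonincreasing in $s$.

**Lemma 1** *(static comparison).*

(a) We have $i^*\le w(1)$.

(b) If $p\in[0,1)^n$ and $Kp\ge p/(1-p)$, then $i^*\ge p/2$. This also holds for directed graphs.

*Proof.* By (2.2), $i^*\le Ki^*/(1+Ki^*)$, which gives (a). For (b), use (2.2) and $\bar\beta\le1$ at the point $p/2$:

$$
\frac{\delta(p/2)}{\bar\beta}\ge\frac{Kp}{2+Kp}\ge\frac{p}{2-p}=\frac{p/2}{1-p/2}.
$$

Thus $p/2$ lies below its image under the map that defines $i^*$. ∎

In particular, $y>0$ exactly when $\lambda_1(K)>1$.

### 2.2 Lower bound in the scenario of uniform schedules

We bound $w(1)$ by bounding $w(s)$ at some $s>1$, together with the speed at which $w$ changes between $1$ and $s$. Both bounds come from one matrix inequality.

Choose $T_j\to\infty$ along which the lower limit defining $Y$ is attained and all the limits $m_v=\lim_j T_j^{-1}\int_0^{T_j}x_v\,dt$ exist. Then $\sum_v m_v=nY$.

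For $1\le s<\lambda_1(K)$, put

$$
w=w(s),\qquad z=\frac{w}{1-w},\qquad M=\operatorname{diag}\Bigl(\frac{s}{(1-w_v)^2}\Bigr)-K .
$$

By (2.4), $Kw=sz$ and $Mw=sz^2$. Since $K$ is symmetric, any vectors $p,q$ satisfy the ground-state identity

$$
(wp)^{\top}M(wq)=\frac12\sum_{u,v}K_{uv}w_uw_v(p_u-p_v)(q_u-q_v)+s\sum_v w_vz_v^2p_vq_v . \tag{2.5}
$$

Consequently

$$
M\succeq\operatorname{diag}(z_v^2/w_v)\succ0 . \tag{2.6}
$$

The next lemma improves (2.6) at nodes whose average infection is small.

**Lemma 2** *(time averages constrain the static system).* Suppose the schedule is uniform, $1<s\le2$ and $s<\lambda_1(K)$. Put $\varepsilon=(s-1)/(4\Lambda^2)$. Then $w_v\le2m_v/\varepsilon$ for all $v$, and

$$
M\succeq\varepsilon\operatorname{diag}\Bigl(\frac{z_v^2}{w_vm_v}\Bigr). \tag{2.7}
$$

*Proof.* Write $b=b_v$. From (2.3) and $1-x_v\ge(1-x_v)^2$,

$$
\frac{d}{dt}\frac1{x_v}\le\frac b{x_v}-g\,\frac{(1/x_v-1)^2}{\Lambda+1/f_v}.
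$$

Apply the inequality $a^2/c\ge2sa-s^2c$, valid for $c>0$, to the last fraction. Since $g(2s+\Lambda s^2)\le4\Lambda^2s$, we obtain

$$
\frac{d}{dt}\frac1{x_v}\le\frac{b-2gs}{x_v}+\frac{gs^2}{f_v}+4\Lambda^2s .
$$

Let $U=w^2/x$. By Cauchy–Schwarz, $s^2z_v^2=(Kw)_v^2\le f_v(KU)_v$. Also $(MU)_v=sz_v^2/x_v-(KU)_v$. Multiplying the last display by $z_v^2$ therefore gives

$$
\frac{d}{dt}\frac{z_v^2}{x_v}\le(b-gs)\frac{z_v^2}{x_v}-g(MU)_v+4\Lambda^2(Mw)_v . \tag{2.8}
$$

Fix a vector $\mu$ with $\mu_v>m_v$ for all $v$, and let $H=\operatorname{diag}(z_v^2/(w_v\mu_v))$. Let $\lambda>0$ be the minimum of $\varphi^\top M\varphi/\varphi^\top H\varphi$ over $\varphi\neq0$. The off-diagonal entries of $M$ are nonpositive, so some minimizer has $\varphi\ge0$. It satisfies $M\varphi=\lambda H\varphi\ge0$.

Define $W(x)=\sum_v\varphi_vz_v^2/x_v$. Then $\varphi^\top MU\ge0$ and $\varphi^\top Mw=\lambda W(\mu)$. Sum (2.8) with the weights $\varphi_v$. Because $b$ is the same at all nodes,

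$$
\frac d{dt}\ln W(x)\le b-gs+4\Lambda^2\lambda\,\frac{W(\mu)}{W(x)} .
$$

Now average over $[0,T_j]$. Since $W(x)\ge W(\mathbf 1)>0$, the average of the left side has lower limit at least $0$. The function $1/W$ is a multiple of a weighted harmonic mean, so it is concave and nondecreasing. By Jensen's inequality, the average of $W(\mu)/W(x)$ is at most $1$ for large $j$. Hence $0\le1-s+4\Lambda^2\lambda$, that is, $M\succeq\varepsilon H$.

Comparing diagonal entries gives $\varepsilon w_v\le s\mu_v\le2\mu_v$. Letting $\mu\downarrow m$ proves the first claim. In particular $m_v>0$, so the same limit gives (2.7). ∎

**Theorem 1** *(lower bound for uniform schedules).* Let $G$ be connected and undirected, and assume (2.1). For every uniform schedule and every nonzero initial state,

$$
Y\ge\frac{y^{4/3}}{54\Lambda^2}.
$$

*Proof.* Assume $y>0$, so that $\lambda_1(K)>1$. The Jacobian of $w\mapsto sw/(1-w)-Kw$ is $M$, which is invertible. By the implicit function theorem and uniqueness, $w(s)$ is continuously differentiable on $[1,\lambda_1(K))$. The vector $d=-w'(s)\ge0$ satisfies $Md=z$. Moreover $w(s)\to0$ as $s\uparrow\lambda_1(K)$, because the limit solves (2.4) at $s=\lambda_1(K)$.

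Fix $s$ and $\varepsilon$ as in Lemma 2. For $a,c\ge0$, Cauchy–Schwarz applied to $\int_c^a\sqrt t\,dt$ gives

$$
(a^2-c^2)(a-c)\ge\tfrac89\bigl(a^{3/2}-c^{3/2}\bigr)^2 .
$$

Use this in (2.5) with $p=(d/w)^2$ and $q=d/w$. Writing $\chi=d^{3/2}w^{-1/2}$ and $\zeta=z/w\ge\mathbf 1$, we get

$$
\sum_v\zeta_vd_v^2=(d^2/w)^\top Md\ge\tfrac89\,\chi^\top M\chi .
$$

Put $P_v=1+\varepsilon/m_v$ and $S=\sum_v\zeta_v^2P_vd_v^3$. The average of (2.6) and (2.7) gives $\chi^\top M\chi\ge S/2$. By Hölder's inequality and $\zeta_v\ge1$,

$$
S\le\tfrac94\sum_v\zeta_vd_v^2\le\tfrac94\,S^{2/3}\Bigl(\sum_vP_v^{-2}\Bigr)^{1/3}.
$$

Since $P_v^2\ge4\varepsilon/m_v$, it follows that $S\le(9/4)^3\,nY/(4\varepsilon)\le3nY/\varepsilon$. On the other hand, $S\ge\varepsilon\sum_vd_v^3/m_v$. A second use of Hölder's inequality yields

$$
\frac1n\sum_vd_v\le\Bigl(\frac1n\sum_v\frac{d_v^3}{m_v}\Bigr)^{1/3}\Bigl(\frac1n\sum_vm_v\Bigr)^{1/3}\le3^{1/3}\Bigl(\frac Y\varepsilon\Bigr)^{2/3}. \tag{2.9}
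$$

Let $Z=4\Lambda^2Y$ and $\bar w(s)=\frac1n\sum_vw_v(s)$. Lemma 2 shows that $Z>0$. For $1<s\le2$ with $s<\lambda_1(K)$, Lemma 2 and (2.9) say that

$$
\bar w(s)\le\frac{2Z}{s-1},\qquad -\bar w'(s)\le3^{1/3}\Bigl(\frac Z{s-1}\Bigr)^{2/3}.
$$

The function $\bar w$ is continuous and vanishes for $s\ge\lambda_1(K)$. Integrating from $1$ to $1+\tau$ and using Lemma 1(a), we find for every $\tau\in(0,1]$ that

$$
y\le\bar w(1)\le\frac{2Z}\tau+3^{4/3}Z^{2/3}\tau^{1/3}.
$$

If $Z\le1$, the choice $\tau=Z^{1/4}$ gives $y\le7Z^{3/4}$. If $Z>1$, this inequality is trivial. The theorem follows because $4\cdot7^{4/3}<54$. ∎

**Discussion.** A uniform schedule can thus improve on constant defense by a factor of at most $54\Lambda^2y^{-1/3}$. Uniformity entered only when (2.8) was summed over the nodes. Theorem 4 shows that it cannot be dropped.

### 2.3 Lower bound in the scenario of node-dependent schedules

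When the nodes follow different schedules, we must average over time at each node before summing. This requires a scalar inequality. Write $\ln_+t=\max(0,\ln t)$, and define

$$
\phi(\sigma)=\frac{2(\sigma-1)}{\sigma+1},\qquad
\psi_x(\sigma)=\frac{(1-x)\sigma}{1+2\Lambda x\sigma}.
$$

Note that $\phi(1/\sigma)=-\phi(\sigma)$ and that $\psi_x$ is concave.

**Lemma 3.** There is a constant $C_0=C_0(\Lambda)\ge1$ such that, for all $x\in(0,1]$ and $\sigma>0$,

$$
\psi_x(\sigma)\ge1+\phi(\sigma)+\tfrac18\phi(\sigma)^2+\tfrac18\ln_+^2\min(\sigma,1/x)-C_0x .
$$

*Proof.* Choose $\sigma_0\ge2$ such that $t/(6\Lambda)\ge4+\frac18\ln^2t$ for all $t\ge\sigma_0$. Put $C_0=\sigma_0+2\Lambda\sigma_0^2$.

If $\sigma\le\sigma_0$, then $\psi_x(\sigma)\ge\sigma(1-x-2\Lambda x\sigma)\ge\sigma-C_0x$. Moreover,

$$
\sigma-1-\phi(\sigma)=\frac{(\sigma-1)^2}{\sigma+1}\ge\max\Bigl\{\tfrac14\phi(\sigma)^2,\ \tfrac12\ln_+^2\sigma\Bigr\},
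$$

where we used $\ln\sigma\le(\sigma-1)/\sqrt\sigma$ for $\sigma\ge1$. The claim follows in this case.

Now let $\sigma>\sigma_0$ and $t=\min(\sigma,1/x)$. The right side of the claim is at most $4+\frac18\ln^2t-C_0x$. If $x\ge1/\sigma_0$, this is at most $\sigma_0/(6\Lambda)-C_0/\sigma_0<0$. If $x<1/\sigma_0$, then $t>\sigma_0$ and

$$
\psi_x(\sigma)=\frac{1-x}{1/\sigma+2\Lambda x}\ge\frac t{6\Lambda}\ge4+\tfrac18\ln^2t. \qquad ∎
$$

**Theorem 2** *(lower bound for node-dependent schedules).* Let $G$ be connected and undirected, assume (2.1), and suppose $y>0$. There is $c>0$, depending only on $\Lambda$, such that every schedule and every nonzero initial state satisfy

$$
Y\ge c\,y^3\ln^4(e/y).
$$

*Proof.* Below, $C$ and $c$ denote positive constants that depend only on $\Lambda$. Put $w=w(1)$, $r_v=x_v/w_v$, and

$$
R_v=\frac{(1-x_v)f_v}{x_v(1+\Lambda f_v)} .
$$

Let $\langle\cdot\rangle$ denote the average over $[0,T]$ for the probability measure proportional to $g(t)\,dt$. By (2.3), $\frac d{dt}\ln x_v\ge gR_v-b_v$. Since $x_v\le1$, this gives $\limsup_{T}\langle R_v\rangle\le1$. Fix any $T$ so large that

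$$
\langle R_v\rangle\le1+w_v/2\qquad(v\in V). \tag{2.10}
$$

In this proof, $m_v=\langle x_v\rangle$ and $\bar m=\frac1n\sum_vm_v$. As $\liminf_T\bar m\le\Lambda Y$, it suffices to prove the bound for $\bar m$.

*Step 1: symmetric edge weights.* Define

$$
\theta_v=\min\{1,2(1-w_v)\},\qquad c_{uv}=K_{uv}\max(\theta_u,\theta_v)\,w_uw_v,\qquad\pi_v=\sum_uc_{uv}.
$$

The factors $\theta_v$ discount edges between nodes that are almost fully infected in $w$. By (2.4),

$$
w_v(1+w_v)\le\theta_v(Kw)_v\le2w_v .
$$

Therefore

$$
\pi_v\ge w_v^2(1+w_v)\ \text{ for all }v,\qquad \pi_v\le2w_v^2\ \text{ if }w_v\le\tfrac12 . \tag{2.11}
$$

We also claim that, for $0<\alpha\le1$ and $N=\{v:m_v\ge\alpha\}$,

$$
\sum_{v\in N}\pi_v\le9\Lambda\alpha^{-2}\,n\bar m . \tag{2.12}
$$

To see this, put $\rho_u=\theta_u\sum_{v\in N}K_{uv}w_v\le2$. From $c_{uv}\le K_{uv}(\theta_vw_u+\theta_uw_v)$ we get

$$
\sum_{v\in N}\pi_v\le2|N|+\sum_u\rho_u .
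$$

The function $e_u(t)=\theta_u\sum_{v\in N}K_{uv}w_vx_v(t)$ satisfies $e_u\le\min(f_u,\rho_u)$ and $\langle e_u\rangle\ge\alpha\rho_u$. The first property gives $e_u/x_u\le(1+2\Lambda)R_u+2$, so $\langle e_u/x_u\rangle\le7\Lambda$ by (2.10). By Cauchy–Schwarz,

$$
\alpha^2\rho_u^2\le\langle e_u/x_u\rangle\langle e_ux_u\rangle\le7\Lambda\rho_um_u .
$$

Thus $\rho_u\le7\Lambda\alpha^{-2}m_u$. Together with $|N|\le n\bar m/\alpha$, this proves (2.12).

*Step 2: an inequality at each node.* Since $c_{uv}\le K_{uv}w_uw_v$, (2.11) gives

$$
\frac{f_v}{x_v}\ge\frac1{w_v^2}\sum_uc_{uv}\frac{r_u}{r_v}\ge(1+w_v)\sigma_v,\qquad\text{where }\ \sigma_v=\sum_u\frac{c_{uv}}{\pi_v}\frac{r_u}{r_v}.
$$

As $R_v$ is nondecreasing in $f_v$ and $1+w_v\le2$, we have $R_v\ge(1+w_v)\psi_{x_v}(\sigma_v)$. Concavity of $\psi_{x_v}$ and (2.10) now give

$$
\sum_uc_{uv}\bigl\langle\psi_{x_v}(r_u/r_v)\bigr\rangle\le\pi_v\frac{1+w_v/2}{1+w_v}\le\pi_v\Bigl(1-\frac{w_v}4\Bigr). \tag{2.13}
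$$

Set

$$
L=\ln(1/y)+2\ln(16C_0),\qquad \xi_v(t)=\max\bigl\{0,\ L+\ln\min(r_v(t),1)\bigr\}.
$$

Because $x_v\le r_v$, we have $(\xi_u-\xi_v)_+\le\ln_+\min(r_u/r_v,1/x_v)$. Define

$$
J_{vu}=\Bigl\langle\phi(r_u/r_v)+\tfrac18\phi(r_u/r_v)^2+\tfrac18(\xi_u-\xi_v)_+^2\Bigr\rangle .
$$

Then Lemma 3 and (2.13) imply

$$
\sum_uc_{uv}J_{vu}\le\pi_v\bigl(C_0m_v-w_v/4\bigr). \tag{2.14}
$$

*Step 3: summing with exponential weights.* Put $D_v=\langle\xi_v^2\rangle^{1/2}$ and $\omega_v=e^{-D_v/4}$. We claim that $\omega_vJ_{vu}+\omega_uJ_{uv}\ge0$ for all $u,v$.

By symmetry, assume $\Delta=D_u-D_v\ge0$. Since $\xi_u\le\xi_v+(\xi_u-\xi_v)_+$, Minkowski's inequality gives $\Delta^2\le\langle(\xi_u-\xi_v)_+^2\rangle$. With $a=\langle\phi(r_u/r_v)\rangle$, we therefore have $J_{vu}\ge a+(a^2+\Delta^2)/8$ and $J_{uv}\ge-a$. Hence

$$
\omega_vJ_{vu}+\omega_uJ_{uv}\ge\omega_v\Bigl[(1-e^{-\Delta/4})a+\frac{a^2+\Delta^2}8\Bigr]\ge\omega_v\frac{(|a|-\Delta)^2}8\ge0 .
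$$

Multiply (2.14) by $\omega_v$ and sum over $v$. The left side is nonnegative because $c_{uv}=c_{vu}$. With $B=\{v:w_v\le8C_0m_v\}$, and using $\pi_v\ge w_v^2$, we obtain

$$
\frac18\sum_v\omega_vw_v^3\le\sum_v\omega_v\pi_v\Bigl(C_0m_v-\frac{w_v}8\Bigr)\le C_0\sum_{v\in B}\omega_v\pi_vm_v . \tag{2.15}
$$

*Step 4: the weights are small on $B$.* Let $v\in B$. Since $x_v\le1$, the set of times at which $x_v\ge m_v/2$ has probability at least $m_v/2$. At those times $r_v\ge1/(16C_0)$, so $\xi_v\ge L/2$. Thus $D_v^2\ge L^2m_v/8$, and

$$
\omega_v\le\frac C{D_v^4}\le\frac{C}{L^4m_v^2}.
$$

If $w_v\le1/2$, then $\pi_v\le Cm_v^2$ by (2.11), so $\omega_v\pi_vm_v\le Cm_v/L^4$. The remaining nodes of $B$ have $m_v\ge1/(16C_0)$. By (2.12), their total contribution to (2.15) is at most $Cn\bar m/L^4$. Hence

$$
\frac1n\sum_v\omega_vw_v^3\le\frac{C\bar m}{L^4}. \tag{2.16}
$$

*Step 5: conclusion.* Since $\ln_+^2t\le t$, we have $D_v^2\le e^L\langle r_v\rangle=e^Lm_v/w_v$. So each node satisfies $w_v\le e^Lm_v$ or $\omega_v\ge e^{-1/4}$. Apply Hölder's inequality and (2.16) to the nodes of the second kind. With Lemma 1(a), this gives

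$$
y\le\frac1n\sum_vw_v\le e^L\bar m+C\Bigl(\frac{\bar m}{L^4}\Bigr)^{1/3}.
$$

Here $e^L=(16C_0)^2/y$ and $L\ge\ln(e/y)$. Therefore $\bar m\ge c\min\{y^2,\ y^3\ln^4(e/y)\}$. The theorem follows because $y\ln^4(e/y)$ is bounded on $(0,1]$. ∎

## 3. Tightness Study

We now show by explicit construction that both lower bounds have the right order. Fix $\bar\beta\in(0,1/2]$, so that normalized cure rates in $[0,2]$ are admissible. The infection rate is constant throughout this section, so $g=1$. The upper bounds on $Y$ hold for every initial state, even with $\limsup$ in place of $\liminf$.

### 3.1 Methodology

We use graphs whose nodes are divided into classes, such that every node of class $j$ has exactly $\kappa Q_{jl}$ neighbors in class $l$. If $\gamma=\bar\beta/\kappa$, then $K$ acts as the matrix $Q$ on vectors that are constant on classes.

Any irreducible nonnegative rational matrix $Q$ can be realized in this way, with positive rational relative class sizes $\nu_j$, provided that $\nu_jQ_{jl}=\nu_lQ_{lj}$. Indeed, choose a positive integer $\kappa$ that makes all entries of $\kappa Q$ even integers, and take the classes large. Put regular graphs inside the classes and biregular graphs between them. Then pass to a connected component. It has the same neighbor counts, and hence the same relative class sizes.

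To bound $y$ from below we use Lemma 1(b). To bound $Y$ from above we use the inequality $\dot x\le Kx-bx$ from (2.3), with the comparison principle for cooperative linear systems.

Call a constant cure vector $b$ *clearing* if some positive vector $h$ satisfies $(Kh)_v<b_vh_v$ for all $v$. After such a vector has been applied for time $t$, comparison gives $x\le C'e^{-c't}h$. Here $C',c'>0$ do not depend on the starting state. In particular, the integral of the infected fraction over a clearing phase is bounded independently of the length of the phase.

### 3.2 Tightness of Theorem 1

**Theorem 3** *(the exponent $4/3$ is attained).* For every even $k\ge4$ there are a connected undirected graph, a constant infection rate and a uniform periodic schedule, with mean $\bar\beta$ and values in $[\bar\beta/2,2\bar\beta]$, such that

$$
y\ge\frac1{8k^3},\qquad Y\le\frac{65}{k^4}.
$$

*Proof.* The graph has three classes:

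- a *core* of $k^4$ nodes forming a $(k^3+k^2)$-regular graph;
- $k$ *hubs*, each adjacent to the whole core;
- $k^6/4$ *leaves* attached to each hub.

With $\gamma=\bar\beta/k^3$, we have

$$
Q=\begin{pmatrix}1+1/k&1/k^2&0\\ k&0&k^3/4\\ 0&1/k^3&0\end{pmatrix}.
$$

The vector $p=\bigl(\frac1{k+1},\frac13,\frac1{4k^3}\bigr)$ satisfies $Qp\ge\bigl(\frac1k,\frac12,\frac1{3k^3}\bigr)\ge p/(1-p)$. Lemma 1(b) gives $y\ge1/(8k^3)$.

Alternate between $b=1+4/k$ for time $kT$ and $b=1/2$ for time $8T$. The mean of $b$ is $1$. The first phase is clearing, because $h=(1/k,\,2,\,3/k^3)$ satisfies

$$
Qh=\Bigl(\frac1k+\frac3{k^2},\ \frac74,\ \frac2{k^3}\Bigr)\le\Bigl(1+\frac3k\Bigr)h .
$$

At all times each leaf obeys $\dot x_v\le k^{-3}-x_v/2$, so eventually $x_v\le3k^{-3}$. The other nodes form a fraction at most $(k^4+k)/(k^7/4)\le5k^{-3}$ of the graph. The infected fraction is therefore eventually at most $8k^{-3}$.

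The second phase occupies a fraction less than $8/k$ of the time. Hence $Y\le64k^{-4}+O_k(1/T)$, and it remains to take $T$ large. ∎

**Physical meaning of Theorem 3.** The core is barely above threshold, yet it keeps the hubs infected at a constant level. A slight increase of the cure rate drives the infection toward zero. Halving the cure rate raises the infected fraction only by a constant factor, because the hubs cannot be more than fully infected. A short period of weak cure therefore pays for a long period in which the network is almost clean.

Here $Y/y\le520/k\to0$, so the averages do not determine the degree of infection even up to a constant factor. With a uniformly random phase, the schedule is stationary and ergodic. The example thus also lies in the setting of Corollary 1 of [Xu et al. 2014].

### 3.3 Tightness of Theorem 2

**Theorem 4** *(the order $y^3\ln^4(1/y)$ is attained).* For every sufficiently large integer $k$ there are a connected undirected graph, a constant infection rate and a periodic node-dependent schedule such that

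$$
y\ge\frac1{24k},\qquad Y\le C\,\frac{\ln^4k}{k^3}.
$$

Every cure rate has mean $\bar\beta$ and takes values in $[\bar\beta/2,2\bar\beta]$, and $C$ is an absolute constant.

*Proof.* Put $\ell=\lceil7\ln k\rceil$ and $\varepsilon=1/(24\ell^2)$. Then $(3/4)^\ell\le k^{-2}$.

*The graph.* There is a *source* class $0$, a *chain* of classes $1,\dots,\ell$, and a *bulk* class $*$. Their relative sizes are

$$
\nu_0=\ell,\qquad\nu_1=\dots=\nu_\ell=1,\qquad\nu_*=\ell\varepsilon^3k^3 .
$$

Let $Q^0$ be the stochastic matrix on $\{0,\dots,\ell\}$ whose nonzero entries are

$$
Q^0_{00}=1-\frac1{2\ell},\qquad Q^0_{01}=\frac1{2\ell},\qquad Q^0_{j,j\pm1}=\frac12\ \ (0<j<\ell),\qquad Q^0_{\ell,\ell-1}=Q^0_{\ell\ell}=\frac12 .
$$

Obtain $Q$ by adding $\varepsilon$ to the $(0,0)$ entry and adjoining the entries

$$
Q_{\ell*}=\ell\varepsilon^2k,\qquad Q_{*\ell}=\frac1{\varepsilon k^2},\qquad Q_{**}=1-\frac1k .
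$$

Then $\nu_jQ_{jl}=\nu_lQ_{lj}$, so Section 3.1 supplies the graph.

We will use the vector $q_j=(2\ell-j)(2\ell+1-j)$, $0\le j\le\ell$. It satisfies

$$
0\le\varepsilon q_j\le\tfrac14,\qquad Q^0q-q=(-2,\,1,\dots,1,\,\ell+1). \tag{3.1}
$$

*The averaged system.* Let $p_j=\frac\varepsilon{10}\bigl(1+\frac{\varepsilon q_j}4\bigr)$ and $p_*=\frac1{12k}$. Then $\varepsilon/10\le p_j\le17\varepsilon/160$. By (3.1),

$$
(Qp-p)_j\ge\frac{\varepsilon^2}{40}\ge2p_j^2\quad(0\le j\le\ell),\qquad
(Qp-p)_*\ge\frac1{10k^2}-\frac1{12k^2}\ge2p_*^2 .
$$

Thus $Qp\ge p+2p^2\ge p/(1-p)$. For large $k$ the smallest entry of $p$ is $p_*$, so Lemma 1(b) gives $y\ge1/(24k)$.

*The schedule.* Alternate between the following two phases. Every class has mean cure rate $1$.

| Phase | Length | $b$ on the source | $b$ on the chain | $b$ on the bulk |
|---|---|---|---|---|
| I | $T$ | $1+10\varepsilon$ | $1-\varepsilon$ | $1$ |
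| II | $20\varepsilon T$ | $1/2$ | $21/20$ | $1$ |

*Phase I is clearing.* Let $h_j=1-2\varepsilon q_j\in[1/2,1]$ and $h_*=2/(\varepsilon k)$. By (3.1) and $Q_{\ell*}h_*=2\varepsilon\ell$,

$$
\begin{aligned}
(Qh-h)_0&=\varepsilon h_0+4\varepsilon\le9\varepsilon h_0,\\
(Qh-h)_j&=-2\varepsilon\qquad(1\le j\le\ell),\\
(Qh-h)_*&\le-1/(\varepsilon k^2).
\end{aligned}\tag{3.2}
$$

So $Qh<bh$ in every coordinate during Phase I.

*In Phase II the chain shields the bulk.* Define

$$
X_j=(3/4)^j+5(3/4)^\ell h_j\quad(0\le j\le\ell),\qquad X_*=5(3/4)^\ell h_* .
$$

Using (3.2), and $h_\ell\ge1/2$ in the second line, we find

$$
\begin{aligned}
(QX)_j&\le\tfrac{25}{24}(3/4)^j+5(3/4)^\ell h_j\le\tfrac{21}{20}X_j\qquad(1\le j<\ell),\\
(QX)_\ell&\le(3/4)^\ell\bigl(\tfrac76+5h_\ell\bigr)\le\tfrac{21}{20}X_\ell,\\
(QX)_*&\le X_*-4(3/4)^\ell/(\varepsilon k^2)\le X_* .
\end{aligned}
$$

Thus $QX\le bX$ outside the source. On the source, $x_v\le1\le X_0$ always. If $T$ is large, each Phase I ends with $x\le X$. Comparison on the nodes outside the source then keeps $x\le X$ throughout Phase II.

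The bulk therefore has $x_v\le10/(\varepsilon k^3)$ in Phase II. The other classes form a fraction at most $2/(\varepsilon k)^3$ of the graph. So the infected fraction in Phase II is at most $3/(\varepsilon k)^3$, and

$$
Y\le20\varepsilon\cdot\frac3{(\varepsilon k)^3}+O_k(1/T)=\frac{60\cdot24^2\,\ell^4}{k^3}+O_k(1/T).
$$

Taking $T$ large completes the proof. ∎

**Physical meaning of Theorem 4.** Under constant defense, the nearly critical bulk amplifies the infection it receives from a small source. With node-dependent timing, the source has its outbreaks only while the chain cures at a raised rate. The chain needs $\ell=\Theta(\ln k)$ layers to absorb these outbreaks, and this produces the logarithmic factor.

**Corollary 1** *(exact orders).* Fix $\bar\beta\in(0,1/2]$ and $\Lambda\ge1$. Take the infimum of $Y$ over connected undirected graphs, nonzero initial states, and parameters satisfying (2.1) with $y\ge\eta$. As $\eta\to0$, this infimum is $\Theta(\eta^{4/3})$ for uniform schedules and $\Theta(\eta^3\ln^4(1/\eta))$ for node-dependent schedules.

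*Proof.* The lower bounds follow from Theorems 1 and 2. For the upper bounds, apply Theorem 3 with the largest even $k$ such that $8k^3\le1/\eta$, and Theorem 4 with $k=\lfloor1/(24\eta)\rfloor$. ∎

### 3.4 Directed networks and badly timed cure

**Proposition 1** *(no lower bound on directed graphs).* For every $k\ge4$ there are a strongly connected directed graph, a constant infection rate and a uniform periodic schedule with mean $\bar\beta$ such that $y\ge1/8$ and $Y\le9/k$.

*Proof.* Take a connected undirected $(k^2+k)$-regular core on $k^3$ nodes. Add $k^4$ followers, each receiving an arc from every core node. Join the followers in a directed path, and add one arc from its last node to the core. Let $\gamma=\bar\beta/k^2$.

Lemma 1(b) applies to the vector equal to $1/(k+1)$ on the core and $1/3$ on the followers. Hence $y\ge\frac16\cdot\frac k{k+1}\ge\frac18$.

The vector $h$ equal to $1/k$ on the core and $2$ on the followers satisfies $Kh\le(1+3/k)h$. So the first phase of the schedule in Theorem 3 is clearing, and $Y\le8/k+O_k(1/T)$. ∎

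**Proposition 2** *(small $y$ does not imply small $Y$).* For every $k\ge5$ there are an undirected star, a constant infection rate and a uniform periodic schedule with mean $\bar\beta$ such that $y\le2/k$, while $Y\ge1/3$ when all nodes are initially infected.

*Proof.* Take $k^3$ leaves and $\gamma=\bar\beta/k$. Each leaf has $i_v^*\le1/k$, so $y\le2/k$.

Alternate between $b=0$ and $b=2$, each for time $T$. Since $\lambda_1(K)=\sqrt k>2$, Lemma 1(b) shows that the system with constant cure rate $2\bar\beta$ has a positive equilibrium. By comparison, $x(t)$ stays above it. Whenever $b=0$, each $1-x_v$ therefore decays exponentially at a rate independent of $T$. Hence $Y\ge1/2-O_k(1/T)$. ∎

## 4. Conclusion

Mean parameters do not determine the endemic level of the mean-field SIS model. On connected undirected graphs satisfying (2.1), they still bound it from below. The optimal bound has order $y^{4/3}$ when all nodes share a cure schedule, and order $y^3\ln^4(1/y)$ when they need not.

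Several questions remain open. How does the best possible reduction depend on the period of the schedule? What is the optimal dependence on $\Lambda$? Do the same orders govern the metastable level of the exact stochastic process?

## References

Agmon, S. 1982. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Benaïm, M., Lobry, C., Sari, T., and Strickler, É. 2024. When can a population spreading across sink habitats persist? *J. Math. Biol. 88*, Article 19.

Chakrabarti, D., Wang, Y., Wang, C., Leskovec, J., and Faloutsos, C. 2008. Epidemic thresholds in real networks. *ACM Trans. Inf. Syst. Secur. 10*, 4, 1–26.

Han, Y., Lu, W., and Xu, S. 2020. Preventive and reactive cyber defense dynamics with ergodic time-dependent parameters is globally attractive. arXiv:2001.07958.

Hutson, V., Shen, W., and Vickers, G. T. 2001. Estimates for the principal spectrum point for certain time-dependent parabolic operators. *Proc. Amer. Math. Soc. 129*, 1669–1679.

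Katz, R., Kriecherbauer, T., Grüne, L., and Margaliot, M. 2024. On the gain of entrainment in a class of weakly contractive bilinear control systems. *SIAM J. Control Optim. 62*.

Kortessis, N., Glass, G., Gonzalez, A., Ruktanonchai, N. W., Simon, M. W., Singer, B., and Holt, R. D. 2025. Metapopulations, the inflationary effect, and consequences for public health. *Amer. Nat. 205*, 3.

Lajmanovich, A. and Yorke, J. A. 1976. A deterministic model for gonorrhea in a nonhomogeneous population. *Math. Biosci. 28*, 221–236.

Persoons, R. and Van Mieghem, P. 2026. The NIMFA conjecture – a proof for humans. arXiv:2612.34343.

Speidel, L., Klemm, K., Eguíluz, V. M., and Masuda, N. 2016. Temporal interactions facilitate endemicity in the susceptible-infected-susceptible epidemic model. arXiv:1602.00859.

Van Mieghem, P., Omic, J., and Kooij, R. 2009. Virus spread in networks. *IEEE/ACM Trans. Netw. 17*, 1, 1–14.

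Varopoulos, N. Th. 1985. Hardy–Littlewood theory for semigroups. *J. Funct. Anal. 63*, 240–260.

Xu, S., Lu, W., Xu, L., and Zhan, Z. 2014. Adaptive epidemic dynamics in networks: Thresholds and control. *ACM Trans. Auton. Adapt. Syst. 8*, 4. arXiv:1311.2180.

Zheng, R., Lu, W., and Xu, S. 2018. Preventive and reactive cyber defense dynamics is globally stable. *IEEE Trans. Netw. Sci. Eng. 5*, 2, 156–170.
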